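# On high-order secular iterations for trust-region and regularised subproblems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Factorization methods for trust-region and regularisation subproblems locate a multiplier $\lambda$ using Taylor approximations to a power $\|x(\lambda)\|^\beta$ of the step norm. The approximation of degree $k-1$ has a one-sided error when the $k$-th derivative has a prescribed sign. For each $k\ge2$, we show that this sign holds for all problem data exactly when $\beta\ge\beta_k$, where $\beta_k<0$. We prove that $\beta_3=-10/11$, that $\beta_4=-(118-8\sqrt{34})/89$, and that $k\beta_k$ tends to an explicit constant, approximately $-5.95$. We then combine these approximations with $m$ inverse iterations per factorization. In exact arithmetic, and from any starting vector not orthogonal to the leftmost eigenspace, the resulting method converges globally. Its Q-order is at least $d+1$ in the easy case, for any odd Taylor degree $d$, and at least $2m+1$ in the hard case.

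## 1 Introduction

Let $H$ and $M$ be real symmetric $n\times n$ matrices with $M$ positive definite, and let $c\ne0$, $\Delta>0$, $\sigma>0$ and $p>2$. Our subject is the pair of problems

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad c^Tx+\tfrac12x^THx\quad\text{subject to}\quad\|x\|_M\le\Delta\tag{1.1}$$

and

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad c^Tx+\tfrac12x^THx+\tfrac{\sigma}{p}\|x\|_M^p,\tag{1.2}$$

in which $\|x\|_M^2=x^TMx$. The methods of Gay [7] and Moré and Sorensen [12] compute $x(\lambda)=-(H+\lambda M)^{-1}c$ by factorization, and adjust $\lambda$ until $x(\lambda)$ has the right norm. Following [10, 14], they do so by linearizing $\|x(\lambda)\|_M^{-1}$.

Dollar, Gould and Robinson [6] made this approach superlinearly convergent in both the easy and hard cases. Their analysis has two parts.

The first [6, Lem. 3.4, Cor. 3.5] gives the signs of the derivatives of $\|x(\lambda)\|_M^\beta$ of orders two, three and four, for $\beta\ge-1$, $\beta\ge-\frac23$ and $\beta\ge-\frac25$ respectively. These signs ensure that the Taylor steps used never overestimate the multiplier. Plots in [6] suggest that the smallest permitted $\beta$ gives the best step.

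The second [6, Thm. 3.9] concerns the hard case. With $m$ inverse iterations per factorization, it gives any Q-order below $2m$ from a sufficiently accurate initial shift.

Later methods use eigenvalue formulations [1] or Krylov subspaces [2, 5], and the high-order iteration of [6] remains in use for the projected problems in [2]. For $\beta>0$, the signs of all derivatives follow from Kristiansen's proof of Steutel's conjecture in probability theory [11, 15]; see [3, Thm. 2.1]. For negative exponents we know of no result beyond those in [6].

Here we strengthen both parts of the analysis. Our principal result concerns the least exponent for which the $k$-th derivative always has the required sign.

| | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|
| least exponent previously covered | $-\frac23$ | $-\frac25$ | no negative value |
| true threshold | $-\frac{10}{11}$ | $-0.8017\ldots$ | negative, and $\sim-5.94\ldots/k$ as $k\to\infty$ |

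We also show that the threshold is the best permitted exponent. This holds for every step taken from the right of the multiplier, and asymptotically for steps of odd degree from the left. In the hard case we obtain Q-order $2m+1$ from any positive-definite initial shift, with the same number of solves per factorization.

The thresholds are the topic of §2, and their consequences for the iteration are drawn in §3. Open points are listed in §4, and the two longer calculations appear in the appendices.

**Notation:** The pencil $(H,M)$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$, $M$-orthonormal eigenvectors $u_i$ and Rayleigh quotient $\rho(v)=v^THv/v^TMv$. We put $\lambda_{\rm S}=\max(0,-\lambda_1)$. The coefficient of $z^j$ in a power series $F$ is $F_j$ or $[z^j]F$, and $[F]_{\le d}$ is its truncation at degree $d$. The imaginary unit is $\mathrm i$.

## 2 Theoretical considerations

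### 2.1 The secular function and its derivatives

For $\lambda>-\lambda_1$ we have

$$\|x(\lambda)\|_M^2=\sum_{i=1}^n\frac{(u_i^Tc)^2}{(\lambda+\lambda_i)^2}.\tag{2.1}$$

To treat all exponents together, let $\phi_\beta(r)=(r^\beta-1)/\beta$, with $\phi_0(r)=\log r$, and define

$$\psi(\lambda;\beta)=\phi_\beta(\|x(\lambda)\|_M).$$

Each $\phi_\beta$ is increasing. For $\beta\neq0$, Taylor approximation of $\psi$ is equivalent to that of $\|x(\lambda)\|_M^\beta$. We call $\beta$ *$k$-admissible* if

$$(-1)^k\psi^{(k)}(\lambda;\beta)\ge0\tag{2.2}$$

for all $n$, $H$, $M$, $c\ne0$ and $\lambda>-\lambda_1$.

**Theorem 2.1** For each $k\ge2$, the $k$-admissible exponents form an interval $[\beta_k,\infty)$, and (2.2) is strict when $\beta>\beta_k$. Moreover

(i) $\beta_2\le\beta_3\le\cdots$, and $\displaystyle\beta_k\le-\frac4{(k-1)(k+2)}$;

(ii) $\displaystyle\beta_2=-1,\quad\beta_3=-\frac{10}{11},\quad\beta_4=-\frac{118-8\sqrt{34}}{89}$; and

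(iii) $\displaystyle\lim_{k\to\infty}k\beta_k=-\frac{2\pi^2}{\Omega}\approx-5.95$, where $\displaystyle\Omega=\int_0^{2\pi}\frac{(1-\cos t)^2}{t}\,dt$.

In particular, every order admits negative exponents, but no negative exponent serves for all orders.

We first restate (2.2) in terms of power series. Let $\mathcal S$ be the class of functions

$$F(z)=w_0+\sum_{i=1}^N\frac{w_i}{(a_i-z)^2},\qquad w_0\ge0,\quad w_i,a_i>0,\quad N\ge1.$$

Then $F_j=(j+1)\mu_j$, where the $\mu_j$ are the moments of the measure with mass $w_0$ at $0$ and mass $w_i/a_i^2$ at $1/a_i$. Put

$$\Psi_k(F;b)=[z^k]\,\phi_b(F/F_0).$$

By (2.1), the functions $F(z)=\|x(\lambda-z)\|_M^2$ are exactly the members of $\mathcal S$ with $w_0=0$. For these,

$$\frac{(-1)^k}{k!}\psi^{(k)}(\lambda;\beta)=\tfrac12\|x(\lambda)\|_M^\beta\,\Psi_k(F;\beta/2).\tag{2.3}$$

A constant $w_0$ is the coefficientwise limit of $w_0a^2/(a-z)^2$ as $a\to\infty$. By continuity, $\beta$ is therefore $k$-admissible if and only if $\Psi_k(F;\beta/2)\ge0$ throughout $\mathcal S$. Positive scalings of $F$ and of $z$ do not affect this sign. Using continuity again, it suffices to test functions with $w_0=1$.

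**Lemma 2.2** Let $k\ge2$ and suppose that $2b$ is $k$-admissible. Then

(i) $2b$ is $j$-admissible for $1\le j\le k$; and

(ii) if $b<0$ and $b'>b$, then $\Psi_k(F;b')>\Psi_k(F;b)$ for all $F\in\mathcal S$.

**Proof.** Let $w_0=1$. Since $F(\cdot-h)\in\mathcal S$ for $h\ge0$, the $k$-th derivative of $\phi_b(F(z))$ is non-negative for $z\le0$. All derivatives of positive order vanish at $-\infty$, so repeated integration gives (i).

For (ii), take any $F\in\mathcal S$ and write

$$g=1-(F/F_0)^b,\qquad\chi(y)=\phi_{b'}\big((1-y)^{1/b}\big),\qquad\phi_{b'}(F/F_0)=\chi(g).\tag{2.4}$$

By (i), $g_j=|b|\Psi_j(F;b)\ge0$ for $1\le j\le k$. Also $g_0=0$ and $g_1>0$. Since $\chi'(y)=|b|^{-1}(1-y)^{b'/b-1}$ and $b'/b<1$, we have $\chi_j>0$ for all $j\ge1$. Hence

$$\Psi_k(F;b')\ge g_k/|b|+\chi_kg_1^k>\Psi_k(F;b).\qquad\square$$

### 2.2 A product formula

Define $L$ and $\ell_j$ by

$$L(z)=\log\frac{F(z)}{F_0}=\sum_{j\ge1}\frac{\ell_j}{j}z^j.$$

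The inequality $\ell_j\ge0$ is Kristiansen's theorem [11], and the idea of deducing it from the location of the zeros of $F$ is Steutel's (see [3, §2]). We need quantitative information, which we derive from two standard facts.

- If $Q(z)=z^2I+zQ_1+Q_0$ has Hermitian coefficients and is positive semi-definite for all real $z$, then $Q(z)=(zI-A^*)(zI-A)$ for some complex matrix $A$ [9, Ch. 12].
- For any square matrix and $j>0$, the sum of the $j$-th powers of the moduli of its eigenvalues is at most the corresponding sum for its singular values. This is Weyl's inequality [4, Ch. II].

**Lemma 2.3** Let $F\in\mathcal S$ have $w_0=1$. There are numbers $\xi_i\in[\min_l a_l,\max_l a_l]$ and $s_i\ge0$, and a continuous function $D\ge0$ supported in the same interval, such that for all complex $z$ outside that interval

$$F(z)=\prod_{i=1}^N\left(1+\frac{s_i^2\xi_i^2}{(\xi_i-z)^2}\right)\exp\int\frac{2D(a)}{(a-z)^2}\,da.\tag{2.5}$$

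Consequently

$$\ell_j=2\sum_{i=1}^N\xi_i^{-j}\big(1-\operatorname{Re}(1+\mathrm is_i)^{-j}\big)+2j(j+1)\int D(a)a^{-j-2}\,da.\tag{2.6}$$

In addition, $\ell_j\ge2\mu_j/\mu_0$ for all $j\ge1$.

**Proof.** Let $X=\operatorname{diag}(a_i)$ and $v=(\sqrt{w_i})_{i=1}^N$, and factorize

$$(zI-X)^2+vv^T=(zI-A^*)(zI-A).$$

Then $A+A^*=2X$ and $A^*A=X^2+vv^T$. If $\zeta_i$ are the eigenvalues of $A$, taking determinants gives

$$F(z)=\prod_{i=1}^N\frac{(\zeta_i-z)(\bar\zeta_i-z)}{(a_i-z)^2}.\tag{2.7}$$

Put $\xi_i=\operatorname{Re}\zeta_i$ and $s_i=|\operatorname{Im}\zeta_i|/\xi_i$. We now use Ky Fan's argument [4, Ch. III]. In an orthonormal Schur basis $\{q_i\}$ for $A$ we have $\xi_i=q_i^*Xq_i$. Thus $\xi_i$ lies in the stated interval and $\sum\xi_i=\sum a_i$. Jensen's inequality gives $\sum\varphi(\xi_i)\le\sum\varphi(a_i)$ for convex $\varphi$. It follows that

$$D(a)=\sum_i\big[\max(a-a_i,0)-\max(a-\xi_i,0)\big]$$

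is non-negative and has the stated support. Two integrations by parts give

$$\int\frac{D(a)}{(a-z)^2}\,da=\sum_i\log\frac{\xi_i-z}{a_i-z}\qquad(z\le0).$$

Together with (2.7) and analytic continuation, this proves (2.5). Expanding its logarithm gives (2.6).

The last assertion is an equality for $j=1$, so let $j\ge2$. Put $Y=X^{-1}$, $e=Yv/\sqrt{F_0}$ and $R=(I-ee^T)^{1/2}$, noting that $\|e\|_2<1$. The Sherman–Morrison formula gives $(A^*A)^{-1}=YR^2Y$, so $A^{-1}$ and $YR$ have the same singular values.

Let $y_i$ be orthonormal right singular vectors of $YR$. Since $\|Ry_i\|_2\le1$, the inequalities of Weyl and Hölder give

$$\sum_i|\zeta_i|^{-j}\le\sum_i\|YRy_i\|_2^j\le\sum_iy_i^TRY^jRy_i=\sum_ia_i^{-j}-\frac{\mu_j}{\mu_0}.$$

Finally, (2.7) shows that $\ell_j=2\sum a_i^{-j}-2\operatorname{Re}\sum\zeta_i^{-j}$. □

**Proof of Theorem 2.1.** Let $w_0=1$. We have

$$\Psi_k(F;b)=\sum_{r=1}^kb^{r-1}c_r,\qquad c_r=\frac{[z^k]L^r}{r!}\ge0.\tag{2.8}$$

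Taking $b=1$ and using Lemma 2.3,

$$\sum_{r=1}^kc_r=\frac{(k+1)\mu_k}{\mu_0}\le\frac{k(k+1)}2\,c_1.$$

Hence, for $-1\le b<0$,

$$\Psi_k(F;b)\ge c_1-|b|\sum_{r\ge2}c_r\ge c_1\big(1-\tfrac12|b|(k-1)(k+2)\big).$$

So $-4/((k-1)(k+2))$ is $k$-admissible.

The admissible set is closed, and by Lemma 2.2(ii) it contains every number above any of its negative members. The function $F=(1-z)^{-2}$ has $\Psi_2=1+2b$, so by Lemma 2.2(i) the set contains nothing below $-1$. It is therefore an interval $[\beta_k,\infty)$. Lemma 2.2 also gives the strictness and the ordering of the $\beta_k$.

Parts (ii) and (iii) are proved in Appendices A and B. □

## 3 Algorithmic considerations

Let $\tau(\lambda)=\Delta$ for (1.1) and $\tau(\lambda)=(\lambda/\sigma)^{1/(p-2)}$ for (1.2). By the optimality conditions [6, Thms. 2.2 and 2.3], a global minimizer satisfies $(H+\lambda_*M)x_*=-c$, where

$$\lambda_*=\inf\{\lambda>\lambda_{\rm S}:\|x(\lambda)\|_M\le\tau(\lambda)\}.$$

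We distinguish the *easy* case $\lambda_*>\lambda_{\rm S}$, the *hard* case $\lambda_*=-\lambda_1$, and the *interior* case $\lambda_*=0>-\lambda_1$. Define

$$\mathcal G=(\lambda_*,\infty),\qquad\mathcal L=\{\lambda\ge0:-\lambda_1<\lambda<\lambda_*,\ \tau(\lambda)>0\}.$$

Then $\|x(\lambda)\|_M<\tau(\lambda)$ on $\mathcal G$, and the reverse strict inequality holds on $\mathcal L$.

### 3.1 Taylor steps and the choice of exponent

Given a current estimate $\lambda_{\rm C}$, let $\psi_d(\delta;\beta)$ be the Taylor polynomial of degree $d$ for $\psi(\lambda_{\rm C}+\delta;\beta)$. Once $x(\lambda_{\rm C})$ is known, its coefficients cost at most $\lceil d/2\rceil$ further solves with the same factors [6, Thm. 3.1]. A correction is a root of

$$\psi_d(\delta;\beta)=\phi_\beta(\tau(\lambda_{\rm C}+\delta)),\tag{3.1}$$

where for (1.2) we require $\lambda_{\rm C}+\delta>0$.

**Corollary 3.1** Let $d\ge1$ and $\beta\ge\beta_{d+1}$.

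(i) If $\lambda_{\rm C}\in\mathcal G$, then (3.1) has exactly one negative root $\delta$, and $\lambda_{\rm T}(\beta)=\lambda_{\rm C}+\delta$ satisfies $\lambda_{\rm T}(\beta)\le\lambda_*$.

(ii) If $\lambda_{\rm C}\in\mathcal L$ and $d$ is odd, then (3.1) has a positive root, and every such root gives $\lambda_+=\lambda_{\rm C}+\delta\le\lambda_*$. Repeating this step reaches $\lambda_*$ or converges monotonically to it, with

$$\lambda_*-\lambda_+=(K(\beta)+o(1))(\lambda_*-\lambda_{\rm C})^{d+1}$$

for a constant $K(\beta)\ge0$.

(iii) If $\beta<0$ and $\beta'>\beta$, then $\lambda_{\rm T}(\beta')\le\lambda_{\rm T}(\beta)$ in (i), and $K(\beta')>K(\beta)$ in (ii).

Conversely, if $\beta<\beta_{d+1}$, there is a problem (1.1) for which the root of (3.1) of least magnitude gives $\lambda_{\rm C}+\delta>\lambda_*$ for all $\lambda_{\rm C}\in\mathcal G$ near $\lambda_*$. For odd $d$, it also does so for all $\lambda_{\rm C}\in\mathcal L$ near $\lambda_*$.

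**Proof.** If $\lambda_{\rm C}+\delta>-\lambda_1$, then for some intermediate point $\xi$,

$$\psi(\lambda_{\rm C}+\delta;\beta)-\psi_d(\delta;\beta)=\frac{\psi^{(d+1)}(\xi;\beta)}{(d+1)!}\delta^{d+1}.\tag{3.2}$$

By Theorem 2.1 this is non-negative if $\delta\le0$ or $d$ is odd. In those circumstances no root of (3.1) can have $\lambda_{\rm C}+\delta\in\mathcal G$.

For (i), Theorem 2.1 shows that $\psi_d(-z;\beta)$ increases strictly to infinity for $z\ge0$. The right side of (3.1) starts above it and is non-increasing in $z$. For (1.2), the right side falls below $\psi(\lambda_{\rm C};\beta)$ as $z\uparrow\lambda_{\rm C}$. So there is exactly one negative root.

For (ii), a root exists by the intermediate value theorem on $[0,\lambda_*-\lambda_{\rm C}]$. The iterates increase and are bounded, so the steps tend to zero. By (3.1) and (3.2), their limit is the zero $\lambda_*$ of $\psi-\phi_\beta\circ\tau$. This zero is simple, and the mean value theorem gives the stated expansion with

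$$K(\beta)=\frac{\psi^{(d+1)}(\lambda_*;\beta)}{(d+1)!\,|(\psi-\phi_\beta\circ\tau)'(\lambda_*)|}.$$

For (iii), the denominator above is $\tau(\lambda_*)^\beta$ times a quantity independent of $\beta$. The claim about $K$ thus follows from (2.3) and Lemma 2.2(ii).

Next take $F(z)=\|x(\lambda_{\rm C}-z)\|_M^2$, $b=\beta/2$ and $b'=\beta'/2$ in (2.4). At $z=\lambda_{\rm C}-\lambda_{\rm T}(\beta)$, and with $\tau=\tau(\lambda_{\rm T}(\beta))$, equation (3.1) reads $[g]_{\le d}(z)=1-(\tau^2/F_0)^b<1$. Since $\chi$ and $[g]_{\le d}$ have non-negative coefficients,

$$[\phi_{b'}(F/F_0)]_{\le d}(z)\le\chi\big([g]_{\le d}(z)\big)=\phi_{b'}(\tau^2/F_0).$$

The step for $\beta'$ therefore has length at least $z$.

For the converse, choose data and a point at which (2.2) fails with $k=d+1$. By adding a multiple of $M$ to $H$ and choosing $\Delta$, we may make this point the multiplier of an easy problem. For nearby $\lambda_{\rm C}$, the least root is $(1+o(1))(\lambda_*-\lambda_{\rm C})$ by the implicit function theorem. Then (3.2) is negative in the stated cases, so $\lambda_{\rm C}+\delta\in\mathcal G$. □

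For example, the exponents $-\frac23$ and $-\frac25$ in [6, (3.29)] may be replaced by $-\frac{10}{11}$ and $-\frac45$. This needs no extra linear algebra, and the resulting lower bound on $\lambda_*$ is never worse.

### 3.2 Global convergence and the hard case

We now add inverse iteration. The shift below has the form proposed in [6, Alg. 3.2], but its exponent is raised to $2m+1$ and its coefficient is adaptive.

> **Algorithm 3.1: Find $\lambda_*$**
>
> Given $\lambda_{\rm C}>\lambda_{\rm S}$, $v\ne0$, $\theta>0$, an integer $m\ge1$, an odd $d\ge1$ and $\beta\ge\beta_{d+1}$, factorize $H+\lambda_{\rm C}M$.
>
> While $\lambda_{\rm C}>0$ and $\|x(\lambda_{\rm C})\|_M<\tau(\lambda_{\rm C})$:
>
> 1. Set $v\leftarrow[(H+\lambda_{\rm C}M)^{-1}M]^mv$ and normalize it.
> 2. Set $e=\lambda_{\rm C}+\rho(v)$ and $h=\min(e/2,\ \theta e^{2m+1})$.
> 3. Set $\lambda_+=\max(0,\ \lambda_{\rm T}(\beta),\ h-\rho(v))$.
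> 4. Attempt a Cholesky factorization of $H+\lambda_+M$. If the matrix is positive definite, set $\lambda_{\rm C}\leftarrow\lambda_+$. Otherwise keep the old factors and double $\theta$.
>
> While $\|x(\lambda_{\rm C})\|_M>\tau(\lambda_{\rm C})$: add a positive root of (3.1) to $\lambda_{\rm C}$ and refactorize.

**Theorem 3.2** Suppose that the initial $v$ is not $M$-orthogonal to the eigenspace of $\lambda_1$. Then Algorithm 3.1 terminates at $\lambda_*$ or converges to it, and only finitely many factorizations fail. It terminates in the interior case. If it does not terminate, its Q-order is at least $d+1$ in the easy case and at least $2m+1$ in the hard case.

**Proof.** The first loop continues exactly while $\lambda_{\rm C}\in\mathcal G$. If it ends, then $\lambda_{\rm C}\in\mathcal L\cup\{\lambda_*\}$, and either the algorithm stops or Corollary 3.1(ii) applies. This cannot happen in the hard case, because $\lambda_{\rm C}>-\lambda_1$ throughout.

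Suppose therefore that the first loop never ends. At the start of pass $j$, let $\epsilon_j=\lambda_{\rm C}+\lambda_1$, and let $t_j$ be the squared tangent of the $M$-angle between $v$ and the eigenspace of $\lambda_1$. Let $\rho_j$, $e_j$ and $h_j$ be the values computed in that pass.

Put $W=\lambda_n-\lambda_1$, and let $G$ be the distance from $\lambda_1$ to the next distinct eigenvalue. If there is none, then $t_j=0$ and we take $G=1$. Expansion in eigenvectors gives

$$t_{j+1}\le\left(\frac{\epsilon_j}{\epsilon_j+G}\right)^{2m}t_j,\qquad0\le\rho_j-\lambda_1=e_j-\epsilon_j\le Wt_{j+1}.\tag{3.3}$$

The first two candidates for $\lambda_+$ are at most $\lambda_*$, and the third is at most $\lambda_{\rm C}-\epsilon_j/2$. Thus $\epsilon_j$ is non-increasing and $t_j\to0$.

If $\epsilon_j$ were bounded away from zero, so would $h_j$ be, and all late factorizations would succeed. Since the iterates remain in $\mathcal G$, each would reduce $\lambda_{\rm C}$ by at least $\epsilon_j/2$, which is impossible. Hence $\epsilon_j\to0$, and we are in the hard case.

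Pass $j$ now succeeds exactly when $h_j>\rho_j-\lambda_1$, and in that event

$$\epsilon_{j+1}=h_j-(\rho_j-\lambda_1).\tag{3.4}$$

Suppose that infinitely many passes fail. Then $\theta\to\infty$, so for all large $j$,

$$h_j\ge2\eta_j,\qquad\text{where }\eta_j=\epsilon_j(\epsilon_j/G)^{2m}.$$

If $Wt_j\le\epsilon_j$ for such a $j$, then $Wt_{j+1}\le\eta_j$ by (3.3). The pass succeeds, and (3.4) gives $\epsilon_{j+1}\ge\eta_j\ge Wt_{j+1}$. By induction, no later pass fails.

But a failure at a sufficiently late pass $j$ gives

$$Wt_{j+1}\le Wt_0(\epsilon_j/G)^{2m}\le\epsilon_j=\epsilon_{j+1},$$

which starts this induction. This contradiction shows that only finitely many passes fail.

So $\theta$ is eventually constant. By (3.3), $e_j=(1+o(1))\epsilon_j$, and (3.4) yields $\epsilon_{j+1}\le(\theta+o(1))\epsilon_j^{2m+1}$. □

In the hard case the proof also shows that $v$ approaches the leftmost eigenspace. The solution is then recovered in the usual way, by adding a multiple of $v$ to $x(\lambda_{\rm C})$ [6, 12].

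The gain over [6, Thm. 3.9] comes from using the accuracy that $v$ inherits from earlier passes. The order $2m+1$ is familiar from Rayleigh-quotient iteration with repeated solves [8, 13]. That iteration, however, factorizes indefinite matrices and need not converge to $\lambda_1$.

## 4 Comments and conclusions

We have shown that each Taylor degree has a negative threshold exponent, and that smaller exponents can overestimate the multiplier. The threshold is now known exactly for degrees up to three, which are those implemented in [6], and asymptotically for high degrees. All the examples establishing sharpness consist of one pole and a constant, and so are limits of problems in two variables.

We have not determined the individual values $\beta_k$ for $k\ge5$, and Theorem 2.1(iii) comes without a rate. For these orders, the explicit safe exponent is the one in Theorem 2.1(i). It would be interesting to know whether one pole and a constant are extremal for every $k$. Our results assume exact arithmetic, and we have not tested Algorithm 3.1 numerically.

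## References

[1] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda. Solving the trust-region subproblem by a generalized eigenvalue problem. *SIAM Journal on Optimization*, 27(1):269–291, 2017.

[2] H. Al Daas and N. I. M. Gould. Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems. arXiv:2511.11135, 2025.

[3] C. Berg, S. Koumandos, and H. L. Pedersen. Nielsen's beta function and some infinitely divisible distributions. arXiv:1905.04131, 2019.

[4] R. Bhatia. *Matrix Analysis*. Springer, New York, 1997.

[5] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. arXiv:1806.09222, 2018.

[6] H. S. Dollar, N. I. M. Gould, and D. P. Robinson. On solving trust-region and other regularised subproblems in optimization. Technical Report 09/01, Oxford University Computing Laboratory, 2009. Journal version: *Mathematical Programming Computation*, 2(1):21–57, 2010. Numbered citations refer to the report.

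[7] D. M. Gay. Computing optimal locally constrained steps. *SIAM Journal on Scientific and Statistical Computing*, 2(2):186–197, 1981.

[8] P. B. Geltner. General Rayleigh quotient iteration. *SIAM Journal on Numerical Analysis*, 25(4):839–843, 1988.

[9] I. Gohberg, P. Lancaster, and L. Rodman. *Matrix Polynomials*. Academic Press, New York, 1982.

[10] M. D. Hebden. An algorithm for minimization using exact second derivatives. Technical Report T.P. 515, AERE Harwell, 1973.

[11] G. K. Kristiansen. A proof of Steutel's conjecture. *Annals of Probability*, 22(1):442–452, 1994.

[12] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4(3):553–572, 1983.

[13] B. N. Parlett. *The Symmetric Eigenvalue Problem*. Prentice-Hall, Englewood Cliffs, 1980.

[14] C. Reinsch. Smoothing by spline functions II. *Numerische Mathematik*, 16(5):451–454, 1971.

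[15] F. W. Steutel. *Preservation of Infinite Divisibility under Mixing and Related Topics*. Mathematical Centre Tracts 33, Amsterdam, 1970.

## Appendix A

Here we prove Theorem 2.1(ii). By Lemma 2.2(ii), it suffices to show that at each stated exponent $\Psi_k$ is non-negative on $\mathcal S$ and vanishes for some member.

Scale so that $\mu_0=\mu_1=1$, and put

$$r=\mu_2\ge1,\qquad y=\mu_3-r^2\ge0,\qquad q=1-b.$$

The two inequalities are instances of Cauchy–Schwarz. Binomial expansion gives

$$\begin{aligned}
\Psi_2&=3r-2q,\\
\Psi_3&=4y+4r^2-6qr+\tfrac43q(q+1),\\
\Psi_4&=5\mu_4-q\big(8\mu_3+\tfrac92r^2\big)+6q(q+1)r-\tfrac23q(q+1)(q+2).
\end{aligned}$$

For every $r\ge1$, the function

$$F(z)=1-\frac1r+\frac1{r(1-rz)^2}\tag{A.1}$$

lies in $\mathcal S$ and has $\mu_j=r^{j-1}$ for $j\ge1$. In particular it has $y=0$.

When $q=\frac32$ we have $\Psi_2=3(r-1)$. When $q=\frac{16}{11}$ we have $\Psi_3=4y+4(r-\frac{12}{11})^2$. Both are non-negative, and both vanish for a suitable function (A.1). Since $\beta=2(1-q)$, this gives $\beta_2$ and $\beta_3$.

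Now let $q=(148-4\sqrt{34})/89=1.40085\ldots$. Comparing coefficients shows that

$$h(r):=5r^3-\tfrac{25}2qr^2+6q(q+1)r-\tfrac23q(q+1)(q+2)=5(r-r_0)(r-r_1)^2,$$

where

$$r_0=\frac{162-14\sqrt{34}}{89}\approx0.9030,\qquad r_1=\frac{104+2\sqrt{34}}{89}\approx1.2996.$$

For (A.1), $\Psi_4=h(r)$, which vanishes at $r=r_1$.

Consider a general $F$. If $r=1$, the measure is a point mass and $\Psi_4=h(1)>0$. If $r>1$, Cauchy–Schwarz applied to $t-1$ and $t^2-r$ gives $(\mu_3-r)^2\le(r-1)(\mu_4-r^2)$. Thus $\mu_4\ge r^3+2ry+y^2/(r-1)$, and

$$\Psi_4\ge h(r)+(10r-8q)y+\frac{5y^2}{r-1}.$$

This is non-negative if $10r\ge8q$. Otherwise $1<r<1.121$, and minimizing over $y$ gives

$$\Psi_4\ge h(r)-\frac{(r-1)(8q-10r)^2}{20}>5(0.09)(0.17)^2-\frac{(0.121)(1.21)^2}{20}>0.$$

Hence $\beta_4=2(1-q)$, as claimed. □

## Appendix B

Here we prove Theorem 2.1(iii). The plan is to show that, for large $k$, a function violating the sign condition is governed by a single factor of (2.5).

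Throughout, $F\in\mathcal S$ has $w_0=1$, and $C$ denotes positive constants independent of $k$ and $F$. Let $\nu$ be the measure on pairs $(a,s)$ that has mass $s_i^2$ at each $(\xi_i,s_i)$ and density $2D(a)/a^2$ on the line $s=0$. Then (2.6) becomes

$$\ell_j=\int a^{-j}\kappa_j(s)\,d\nu,\qquad\kappa_j(s)=\frac{2\big(1-\operatorname{Re}(1+\mathrm is)^{-j}\big)}{s^2},\qquad\kappa_j(0)=j(j+1).$$

Since $\kappa_j$ oscillates, we also use the envelopes

$$\bar\kappa_j(s)=\min(j^2,s^{-2}),\qquad E_j=\int a^{-j}\bar\kappa_j(s)\,d\nu.$$

Replacing $F(z)$ by $F(rz)$ multiplies $F_j$, $\ell_j$ and $E_j$ by $r^j$. The identity $F'=L'F$ reads

$$jF_j=\sum_{i=1}^j\ell_iF_{j-i}.\tag{B.1}$$

**Lemma B.1** For $j\ge1$ and $s\ge0$,

(i) $\kappa_j\le4\bar\kappa_j$, and $\kappa_j\ge j^2/2$ if $js\le1$;

(ii) $\kappa_j\ge\frac23\min(j,s^{-2})$;

(iii) $\sum_{i=1}^{2j}\ell_i\ge jE_j/64$; and

(iv) $\ell_{k-j}^2\le224\,j\,\ell_kE_{k-2j}$ whenever $k\ge4j$.

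**Proof.** For $j=1$, parts (i) and (ii) follow from $\kappa_1=2/(1+s^2)$. In general, let $Z_j$ be a sum of $j$ independent exponential random variables of mean one. Then $\kappa_j=\mathbb E[4\sin^2(sZ_j/2)]/s^2$, so

$$j(j+1)\left(1-\frac{s^2(j+2)(j+3)}{12}\right)\le\kappa_j\le\min\big(j(j+1),4s^{-2}\big).$$

This gives (i) for $j\ge2$. For such $j$ we also have $|1+\mathrm is|^j\ge1+js^2/2$. Hence $\kappa_j\ge j/(1+js^2/2)$, which gives (ii).

Writing $Z_{i+h}$ as a sum of independent copies of $Z_i$ and $Z_h$, and using $|\sin(x-y)|\le|\sin x|+|\sin y|$, we obtain

$$\kappa_h\le2\kappa_i+2\kappa_{i+h}\qquad(i\ge0,\ \kappa_0=0).\tag{B.2}$$

Let $h$ be the largest integer in $[1,\lceil j/2\rceil]$ with $hs\le1$, or $h=1$ if there is none. Then $\kappa_h\ge\bar\kappa_j/8$, by (i) or by the formula for $\kappa_1$. Summing (B.2) over $i_0\le i\le i_0+\lfloor j/2\rfloor$ gives

$$\sum_{i=i_0}^{i_0+j}\kappa_i\ge j\bar\kappa_j/64.$$

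Take $i_0=0$ where $a\ge1$ and $i_0=j$ where $a<1$. Then $a^{-i}\ge a^{-j}$ for every index in the sum, and integration proves (iii).

For (iv), part (ii) gives $\bar\kappa_j\le j\min(k,s^{-2})\le\frac32j\kappa_k$. By (B.2) and (i),

$$\kappa_{k-j}\le2\kappa_k+8\bar\kappa_j\le14j\kappa_k\quad\text{and}\quad\kappa_{k-j}\le16\bar\kappa_{k-2j}.$$

Multiply these bounds and apply the Cauchy–Schwarz inequality. □

**Lemma B.2** Let $B=5000$ and $k\ge8B$. If $z$ is scaled so that $\max_{1\le j\le k}E_j=B$, then $E_k\ge4^{-24B}B$.

**Proof.** Let the maximum occur at $J$. Lemma B.1 gives

$$\ell_j\le4B\quad(j\le k),\qquad\sum_{i\le2J}\ell_i\ge JB/64.\tag{B.3}$$

We first show that $k<8BJ$. Suppose otherwise, and put $\varrho=\mu_{3J}/\mu_{3J-1}$. Moments are log-convex, so $\mu_{3J-i}\ge\varrho^{-i}\mu_{3J}$. Hence (B.1) with $j=3J$ gives

$$\sum_{i\le2J}\ell_i\varrho^{-i}\le\frac{3J(3J+1)}{J+1}\le9J.$$

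Since $B/64>9\mathrm e^2$, (B.3) forces $\varrho>1+1/J$. Therefore $F_{j+1}\ge(1+1/J)F_j$ for $j\ge3J$. With $S=\sum_{j<3J}F_j$, it follows that

$$\sum_{j<k}F_j\le S+JF_k.$$

Now (B.1) gives $kF_k\le4B(S+JF_k)$, and so $JF_k\le S$. Summing (B.1) over $j\le5J$ then yields the contradiction

$$\frac{JB}{64}S\le\sum_{j\le5J}jF_j\le5J(S+JF_k)\le10JS.$$

Thus $k<8BJ$, and in particular $J\ge2$.

The sequence $U_j=\int a^{-j}\bar\kappa_J\,d\nu$ is log-convex. With $J'=\lceil J/2\rceil$, it satisfies $U_{J'}\le4B$, $U_J=B$ and $U_k\le E_k$. Since $J-J'\ge J/3$,

$$E_k\ge B\,4^{-(k-J)/(J-J')}\ge4^{-24B}B.\qquad\square$$

**Proof of Theorem 2.1(iii).** Fix $\alpha>0$ and put

$$\Gamma=\sum_{j=1}^{k-1}\frac{\ell_j\ell_{k-j}}j.$$

In (2.8) we have $kc_r=[z^k]\,zL'L^{r-1}/(r-1)!$. If $\ell_j\le C$ for $j\le k$, this is at most $C(C+C\log k)^{r-1}/(r-1)!$. Under that assumption, therefore,

$$k^2\Psi_k(F;-\alpha/k)=k\ell_k-\alpha\Gamma+O(k^{-1}\log^2k).\tag{B.4}$$

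First take $F=1+s^2/(1-z)^2$ with $s=\tan(2\pi/k)$. Then

$$\ell_j=2\big(1-\cos^j(2\pi/k)\cos(2\pi j/k)\big)\le\min(4,Cj^2/k^2).$$

So $k\ell_k\to4\pi^2$, and convergence of Riemann sums gives $\Gamma\to4\Omega$. If $\alpha>\pi^2/\Omega$, it follows that $-2\alpha/k$ is not $k$-admissible for large $k$.

For the opposite bound, suppose that for infinitely many $k$ there is an $F$, depending on $k$, with $\Psi_k(F;-\alpha/k)<0$. We must show that $\alpha\ge\pi^2/\Omega$. We pass to subsequences freely.

*Step 1: $k\ell_k$ is bounded.* Scale as in Lemma B.2. By (B.4),

$$k\ell_k\le\alpha\Gamma+o(1).\tag{B.5}$$

For $0<\varepsilon\le\frac14$, Lemma B.1(iv) gives

$$\sum_{j\le\varepsilon k}\frac{\ell_j\ell_{k-j}}j\le C\sqrt{\varepsilon k\ell_k}.\tag{B.6}$$

The terms with $j>k/4$ have a bounded sum. Hence $k\ell_k\le C(1+\sqrt{k\ell_k})$, and so $k\ell_k\le C$.

*Step 2: selection of one factor.* By Lemma B.1(i),

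$$k^2\int_{ks\le1}a^{-k}\,d\nu\le2\ell_k\to0.\tag{B.7}$$

Call a factor in (2.5) *strong* if $ks_i>1$. A strong factor contributes $\xi_i^{-k}$ to $E_k$, and at least $\xi_i^{-k'}/4$ to $E_{k'}$, where $k'=\lceil k/2\rceil$. By Lemma B.2 and (B.7), strong factors exist for large $k$. If $\xi$ is the least of their $\xi_i$, then

$$\frac1C\le\sum_{\rm strong}\xi_i^{-k}\le4B\,\xi^{-(k-k')}\quad\text{and}\quad\xi^{-k}\le B.$$

So $\xi^k$ is bounded above and away from zero. Rescale to make $\xi=1$. The bounds $E_j\le C$ for $j\le k$ and $k\ell_k\le C$ remain valid, as do (B.5)–(B.7).

Select a strong factor with $\xi_i=1$, and write it as $1+s^2/(1-z)^2$. Lemma B.1(ii) gives

$$C\ge k\ell_k\ge2k\big(1-\operatorname{Re}(1+\mathrm is)^{-k}\big)\ge\tfrac23\min(k^2s^2,k).$$

We may therefore assume that $ks\to u\in[1,\infty)$, and the same inequality forces $\cos u=1$. Bounding the real part by the modulus, we conclude that

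$$u=2\pi l\ \text{ for an integer }l\ge1,\qquad\liminf k\ell_k\ge u^2.\tag{B.8}$$

*Step 3: the remaining factors are negligible.* Split (2.5) as

$$F(z)=\left(1+\frac{s^2}{(1-z)^2}\right)F^-(z)F^+(z).$$

Here $F^-$ comprises the factors with $\xi_i<1$ and the integral over $a<1$, and $F^+$ comprises the rest. Let $\ell_j^\pm\ge0$ be their contributions to $\ell_j$. We claim that

$$\frac1k\sum_{j\le k}(\ell_j^-+\ell_j^+)\to0.\tag{B.9}$$

There is no strong factor in $F^-$. So (B.7) gives $\max_{j\le k}\ell_j^-\to0$ and $k^2\nu\{a<1\}\to0$. If $z=1-y/k$ with $\operatorname{Im}y>0$, then $|a-z|\ge\operatorname{Im}y/k$ for real $a$. Hence $F^-(1-y/k)\to1$.

To treat $F^+$, put

$$\Theta_k(y)=-\frac{d}{dy}\log F^+(1-y/k),\qquad\operatorname{Re}y>0.$$

This is the Laplace transform of a non-negative function. Indeed, each factor contributes the transform of $2(1-\cos(ks_i\xi_it))\mathrm e^{-k(\xi_i-1)t}$, and the integral contributes a positive mixture of the functions $(y+k(a-1))^{-3}$. Thus $|\Theta_k(y)|\le\Theta_k(\operatorname{Re}y)$.

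For $0<y<k$ we have

$$\Theta_k(y)=\frac1k\sum_{j\ge1}\ell_j^+(1-y/k)^{j-1}.\tag{B.10}$$

Since $a\ge1$ in $F^+$, and $\bar\kappa_j\le(j/k)^2\bar\kappa_k$ for $j\ge k$, we have $\ell_j^+\le C(1+j/k)^2$ for all $j$. So the $\Theta_k$ are locally bounded. By Montel's theorem we may assume that $\Theta_k\to\Theta$ locally uniformly for $\operatorname{Re}y>0$. The limit is non-negative and non-increasing on $(0,\infty)$. In the open first quadrant,

$$\frac{F(1-y/k)}{F^+(1-1/k)}\to P(y):=\left(1+\frac{u^2}{y^2}\right)\exp\left(-\int_1^y\Theta\right).\tag{B.11}$$

We now take the same limit in the partial-fraction form of $F$. Put

$$t_i=k(a_i-1),\qquad V=1+\sum_i\frac{k^2w_i}{1+t_i^2}.$$

Let $\omega_k$ be the probability measure on the compact space $\mathbb R\cup\{\infty\}$ with mass $1/V$ at $\infty$ and mass $k^2w_i/(V(1+t_i^2))$ at $t_i$. We may assume that $\omega_k\to\omega$ weakly. For $\operatorname{Im}y>0$,

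$$\frac{F(1-y/k)}V=\int\frac{1+t^2}{(t+y)^2}\,d\omega_k\to\Phi(y):=\int\frac{1+t^2}{(t+y)^2}\,d\omega.$$

Both normalizing constants are positive, and $P$ has no zeros in the quadrant. Comparison with (B.11) therefore gives $\Phi=\gamma P$ there, for some real $\gamma\ge0$.

Next we show that $\omega$ has no mass on $(-\infty,0)$. By (B.1), $kF_k\le C_1\sum_{j<k}F_j$ for a constant $C_1$. For large $k$, geometric sums give

$$\sum_{j<k}(j+1)a_i^{-j-2}\le\begin{cases}k^2a_i^{-k-2}/(2C_1)&\text{if }t_i<-2C_1,\\ Ck^2/(1+t_i^2)&\text{otherwise.}\end{cases}$$

Since $kF_k\ge k^2\sum_iw_ia_i^{-k-2}$, the terms of the first kind can be absorbed on the left. This gives $k^2\sum_iw_ia_i^{-k-2}\le CV$, and hence

$$\int_{(-\infty,0)}(1+t^2)\,d\omega\le C.\tag{B.12}$$

The function $f(y)=\int(ty-1)/(t+y)\,d\omega$ satisfies

$$f'=\Phi,\qquad\operatorname{Im}f(y)=\operatorname{Im}y\int\frac{1+t^2}{|t+y|^2}\,d\omega.$$

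As $\gamma P$ is analytic across $(0,\infty)$ and real there, $\operatorname{Im}f$ extends continuously to that half-line with a constant value. By Stieltjes inversion, $(1+t^2)\,d\omega$ is a multiple of Lebesgue measure on $(-\infty,0)$. By (B.12) the multiple is zero.

It follows that $y^2\Phi(y)$ is positive and non-decreasing for $y>0$, where it equals $\gamma y^2P(y)$. Taking logarithmic derivatives,

$$0\le\Theta(y)\le\frac{2y}{y^2+u^2}.$$

The right side tends to zero as $y\downarrow0$, and $\Theta$ is non-increasing. Hence $\Theta\equiv0$. Now (B.10) gives $k^{-1}\sum_{j\le k}\ell_j^+\le\mathrm e\,\Theta_k(1)\to0$, which proves (B.9).

*Step 4: conclusion.* By (B.9),

$$\frac1k\sum_{j\le k}\big|\ell_j-2(1-\cos(uj/k))\big|\to0.$$

The $\ell_j$ are bounded, and by (B.6) the terms of $\Gamma$ with $j\le\varepsilon k$ sum to at most $C\sqrt\varepsilon$. Since $u=2\pi l$, we obtain

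$$\Gamma\to4\int_0^{2\pi l}\frac{(1-\cos t)^2}t\,dt\le4l\,\Omega.$$

Combining this with (B.5) and (B.8) gives $4\pi^2l^2\le4\alpha l\,\Omega$, and so $\alpha\ge\pi^2/\Omega$.

Thus $-2\alpha/k$ is $k$-admissible for all large $k$ when $\alpha<\pi^2/\Omega$, and is not so for any large $k$ when $\alpha>\pi^2/\Omega$. Therefore $k\beta_k\to-2\pi^2/\Omega$. □
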